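# Convexifying the Value Functions of a Multistage Mixed-Integer Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected cost-to-go of a multistage stochastic mixed-integer linear program is in general a nonconvex function of the state. We consider models with bounded integer constraint matrices, nonnegative stage costs and independent stages. We show that adding a suitable bounded random vector to the state in each stage makes every expected cost-to-go function exactly convex, whatever the costs and the distribution of the data. For stages of fixed, sufficiently large size, we determine how these perturbations must grow with the number $T$ of stages in the worst case. They stay bounded if consecutive stages are linked by one constraint, grow as $2^{\Theta(T)}$ for two constraints, and grow as $2^{2^{\Theta(T)}}$ for three or more. Approximate convexity is much cheaper. If the stage value functions are uniformly Lipschitz and expected costs are finite, independent normal right-hand sides with standard deviation $\sigma$ bring every cost-to-go function within $O(T/\sigma)$ of a convex function.

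## 1 Introduction

The subject of this paper is the shape of the value functions that arise when mixed-integer linear programs (MILPs) are solved in sequence, the solution of each determining the right-hand side of the next up to a random term. Güzelsoy and Ralphs [2008] described the value function of a MILP with one constraint as a first step toward usable approximations in general. The most convenient approximations are linear, and the obstacle to them is nonconvexity. In a stochastic model, however, a value function enters only through its average. We ask how much averaging removes the nonconvexity from all stages at once.

We answer this for models with bounded integer matrices, nonnegative stage costs and independent stages. Bounded perturbations of the $m$ constraints linking the stages, chosen without knowledge of the costs, always give exact convexity (Theorem 9). For stages with a fixed number $n\ge 2m-1$ of variables and a fixed coefficient bound $\Delta\ge2$, the necessary size is bounded, exponential or doubly exponential in the horizon according as $m=1$, $m=2$ or $m\ge3$ (Corollary 11). For unperturbed models with finite expected costs, Lipschitz value functions and right-hand-side densities of bounded variation, the distance to convexity accumulates only additively over the stages (Theorem 13). The main difficulty is that convexity alone cannot serve as an induction hypothesis (Example 2). We identify a smaller class of functions that is closed under mixed-integer minimization followed by averaging.

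Earlier work on averaged value functions has concentrated on two-stage models. Klein Haneveld et al. [2006] characterized the densities for which simple integer recourse is convex, and van der Vlerk [2010] derived convex approximations for a class of models with one recourse constraint. Building on the asymptotic periodicity found by Gomory [1969], Romeijnders et al. [2016] approximated general two-stage models by convex ones, with an error bounded by the total variation of the density; see also van Beesten and Romeijnders [2022]. Theorem 13 is a multistage counterpart of their bound. Eisenbrand and Rothvoss [2025] and Ligthart [2026] proved that integer value functions are convex extensible on the cosets of a sparse lattice. These results require a linear or separable objective, which a cost-to-go function does not provide. On the algorithmic side, the linear cuts of Pereira and Pinto [1991] rely on convexity, and extensions to integer variables use devices such as binary states (Zou et al. [2019]) or nonconvex cuts (Ahmed et al. [2022]).

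Several of our tools are borrowed. The inequality defining our class is modeled on multimodularity (Hajek [1985]) and $L^\natural$-convexity (Murota [2003]), which dynamic programming preserves under special constraint structures (Zipkin [2008]). Its use with sign-compatible decompositions follows Graver [1975], Cook et al. [1986] and Murota et al. [2004]. The first part of our perturbation has a box spline as its density (de Boor et al. [1993]) and extends the uniform noise used for simple integer recourse. The lower bound uses repeated powering along a scenario tree, a device familiar from block-structured integer programming (Hunkenschröder et al. [2024]).

## 2 The Recursion and Its Value Functions

Fix positive integers $m$, $n$ and $\Delta$. A *model* has $T$ stages. Stage $t$ receives a right-hand side $d\in\mathbb R^m$, chooses a vector $x$ with $n$ components, and passes on the *state* $B_tx\in\mathbb R^m$. Starting from $Q_{T+1}=0$, we define

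$$
z_t(d)=\inf\{c_tx+Q_{t+1}(B_tx)\mid A_tx=d,\ D_tx\le e_t,\ x\in\mathbb Z^{r_t}\times\mathbb R^{n-r_t}\},\tag{1}
$$

$$
Q_t(s)=\mathbb E\,z_t(s+h_t+\xi_t).\tag{2}
$$

We call $z_t$ the *value function* of stage $t$ and $Q_t$ the *expected cost-to-go*. The $m$ equations $A_tx=d$ are the *linking constraints*. The inequalities $D_tx\le e_t$, which include any bounds on the variables, are the *local constraints*. There may be any number of these, and they are never perturbed.

The following assumptions hold throughout.

- The matrices $A_t$, $B_t$ and $D_t$ have integer entries of absolute value at most $\Delta$.
- The data $(A_t,B_t,D_t,c_t,e_t,h_t)$ may be random. They are revealed before $x$ is chosen and are independent across stages.
- We have $c_tx\ge0$ whenever $D_tx\le e_t$.
- The *perturbations* $\xi_1,\dots,\xi_T$ are random vectors in $\mathbb R^m$, independent of each other and of the data.

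An infeasible problem has value $\infty$, so $z_t$ and $Q_t$ take values in $[0,\infty]$. In every case considered below, $Q_{t+1}$ is lower-semicontinuous. Then $z_t$ is a Borel function of $d$ and the data, and (2) is well defined.

We write $pu$ for the inner product and $\|u\|$ for the Euclidean norm. The letter $C$ denotes a constant that depends only on $m$, $n$ and $\Delta$ and may change from line to line.

**Example 1** Consider

$$
z(d)=\min\{3x_1+4x_2\mid 2x_1+3x_2-x_3=d,\ x_1,x_2\in\mathbb Z_+,\ x_3\in\mathbb R_+\}.
$$

This step function vanishes for $d\le0$, takes the values $3,3,4,6$ on $(0,1],\dots,(3,4]$, and satisfies $z(d+3)=z(d)+4$ for $d>1$. Let $U_1,U_2$ be independent and uniform on $[-\frac12,\frac12]$, and let $f(d)=\mathbb E\,z(d+2U_1+3U_2)$. Almost everywhere,

$$
6f''(d)=z(d+\tfrac52)-z(d+\tfrac12)-z(d-\tfrac12)+z(d-\tfrac52).
$$

The right side equals $3,3,1,0,0,1$ on the six unit intervals between $-\frac52$ and $\frac72$, and is zero elsewhere. Hence $f$ is convex. □

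**Example 2** Let $\Phi(x)=x_1-x_2+1$ if $x_2^2\le x_1$, and $\Phi(x)=\infty$ otherwise. This function is nonnegative and convex. For $d\ge0$,

$$
z(d)=\inf\{\Phi(x)\mid x_1=d,\ x_2\in\mathbb Z\}=d+1-\lfloor\sqrt d\rfloor .
$$

If $\xi$ is bounded, then for every large integer $j$ the function $\mathbb E\,z(d+\xi)-d$ equals $1-j$ on an interval of positive length. It is therefore not convex. Thus a convex objective can produce a value function that no bounded perturbation makes convex. □

## 3 Functions of Bounded Height

A *normal set* is a finite set $P\subset\mathbb Z^k$ that contains the unit vectors and satisfies $P=-P$. Two vectors $u,v\in\mathbb R^k$ are *compatible* if $(pu)(pv)\ge0$ for all $p\in P$. We write $u\preceq w$ if

$$
pw\ge0\ \Longrightarrow\ pu\ge0\qquad\text{for all }p\in P,
$$

or, equivalently, if $pu>0$ implies $pw>0$. This relation is transitive. The set $\{u\mid u\preceq w\}$ is a pointed polyhedral cone, and any two of its members are compatible. Conversely, compatible vectors $u,v$ satisfy $u\preceq u+v$ and $v\preceq u+v$.

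A function $\Phi:\mathbb R^k\to[0,\infty]$ is *$P$-convex* if it is lower-semicontinuous and

$$
\Phi(x+u)+\Phi(x+v)\le\Phi(x)+\Phi(x+u+v)\tag{3}
$$

for all $x$ and all compatible $u,v$. For $H\ge1$, let $P_H$ be the set of integer vectors $p$ with $\|p\|_\infty\le H$, in the dimension given by the context. We say that $\Phi$ has *height at most $H$* if it is $P_H$-convex.

**Proposition 1**

*(i) A $P$-convex function is convex, and it is $P'$-convex for every normal set $P'\supseteq P$.*

*(ii) Sums, translates, increasing limits and expectations of $P$-convex functions are $P$-convex.*

*(iii) If $Q$ is $P'$-convex and $pB\in P$ for all $p\in P'$, then $x\mapsto Q(Bx)$ is $P$-convex.*

*(iv) Every nonnegative function of the form $c_0+cx+\sum_j\varphi_j(p_jx)$ is $P$-convex, provided that each $p_j\in P$ and each $\varphi_j:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex and lower-semicontinuous.*

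**Proof.**

(i) Taking $u=v$ in (3) gives midpoint convexity, which implies convexity because the epigraph is closed. Enlarging $P$ leaves fewer compatible pairs.

(ii) Each operation preserves (3). Each also preserves lower-semicontinuity, by Fatou's lemma in the case of expectations.

(iii) If $u,v$ are compatible for $P$, then $Bu,Bv$ are compatible for $P'$.

(iv) An affine function satisfies (3) with equality. A convex function of one variable satisfies it whenever the two increments have the same sign. □

Let $\delta(P)$ be the least number such that every line obtained by intersecting hyperplanes $\{x\mid px=0\}$, $p\in P$, contains a nonzero integer vector $b$ with $\|b\|_\infty\le\delta(P)$. For $k=1$, we set $\delta(P)=1$. We also define

$$
\gamma(H)=m!\,H^{m-1}.
$$

In $\mathbb R^m$, Cramer's rule gives $m\,\delta(P_H)\le\gamma(H)$.

**Lemma 2**

*(i) Let $P\subset\mathbb Z^k$ be a normal set. Every $w\in\mathbb R^k$ can be written as $\sum_{i=1}^j\lambda_ib_i$, where $j\le k$, $\lambda_i>0$, the $b_i$ are nonzero integer vectors with $\|b_i\|_\infty\le k\delta(P)$, and*

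$$
b_j\preceq\dots\preceq b_1\preceq w .
$$

*(ii) Let $K\ge1$, and let $S\subset\mathbb Z^m$ consist of vectors with entries at most $K$ in absolute value. If $w\in\operatorname{cone}(S)$ and $u\preceq w$ with respect to $P_{\gamma(K)}$, then $u\in\operatorname{cone}(S)$.*

**Proof.**

(i) Assume $w\ne0$. The extreme rays of the cone $\{u\mid u\preceq w\}$ have integer generators with entries at most $\delta(P)$ in absolute value. By Carathéodory's theorem, $w$ is a positive combination of at most $k$ of them. Let $b_1$ be their sum. Then $pb_1$ and $pw$ have the same sign for every $p\in P$, so $b_1\preceq w\preceq b_1$.

Set $\lambda_1=\min\{pw/pb_1\mid p\in P,\ pb_1>0\}$ and $w'=w-\lambda_1b_1$. We have $w'\preceq w$, and $pw'=0<pw$ for some $p\in P$. Hence the cone $\{u\mid u\preceq w'\}$ has smaller dimension, and we repeat the argument with $w'$.

(ii) Write $w$ as a nonnegative combination of linearly independent members of $S$, and complete these to a basis with unit vectors. By Cramer's rule, each coordinate functional of this basis is a positive multiple of a member of $P_{\gamma(K)}$. A coordinate that is nonnegative at $w$ is therefore nonnegative at $u$, and one that vanishes at $w$ vanishes at $u$. □

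## 4 Structure of the Value Function

In this section, $\Phi$ is a $P$-convex function on $\mathbb R^k$ and $X=\mathbb Z^r\times\mathbb R^{k-r}$. The rows of $A\in\mathbb Z^{m\times k}$ belong to $P$ and have entries at most $\Delta$ in absolute value. We study

$$
z(d)=\inf\{\Phi(x)\mid Ax=d,\ x\in X\}.\tag{4}
$$

Fix integers $\Gamma\ge k\delta(P)$ and $\Pi\ge\max_{p\in P}\|p\|_1$. A point $x\in X$ is *$\varepsilon$-optimal for $d$* if $Ax=d$ and $\Phi(x)\le z(d)+\varepsilon<\infty$. We begin with a version of the proximity argument of Cook et al. [1986].

**Proposition 3** *Let $\varepsilon>0$. Let $x\in\mathbb R^k$ satisfy $\Phi(x)<\infty$ and $\Phi(x+g)\ge\Phi(x)-\varepsilon$ for all $g\in\mathbb Z^k$ with $Ag=0$. If $z(d)<\infty$, then some $x'$ that is $2\varepsilon$-optimal for $d$ satisfies*

$$
\|x'-x\|_\infty\le\Gamma\,(k+\|d-Ax\|_1).
$$

**Proof.** Let $x''$ be $\varepsilon$-optimal for $d$, and write $x''-x=\sum_i\lambda_ib_i$ as in Lemma 2(i). Set

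$$
g=\sum_{i:\,Ab_i=0}\lfloor\lambda_i\rfloor b_i,\qquad x'=x''-g .
$$

The vectors $g$ and $x''-x-g$ are compatible, so (3) gives $\Phi(x+g)+\Phi(x')\le\Phi(x)+\Phi(x'')$. Hence $x'$ is $2\varepsilon$-optimal for $d$.

Since the rows of $A$ belong to $P$, the integer vectors $Ab_i$ lie in a common orthant. The coefficients $\lambda_i$ with $Ab_i\ne0$ therefore sum to at most $\|d-Ax\|_1$. Every other $b_i$ appears in $x'-x$ with a coefficient less than one. □

The hypothesis on $x$ holds if $x$ is $\varepsilon$-optimal for some right-hand side. It also holds if $x$ is optimal for a continuous relaxation of (4).

**Corollary 4** *The function $z$ is lower-semicontinuous.*

**Proof.** Let $d_j\to d$ with $z(d_j)\le\alpha<\infty$. Applying Proposition 3 to a point that is $\varepsilon$-optimal for $d_1$ gives a bounded sequence $x_j\in X$ with $Ax_j=d_j$ and $\Phi(x_j)\le\alpha+2\varepsilon$. Any limit point shows that $z(d)\le\alpha+2\varepsilon$. Now let $\varepsilon\to0$. □

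We next compare the increments of $z$ near two given points. Define

$$
K=k\Delta\Gamma,\qquad V=\{v\in\mathbb Z^m\mid 0<\|v\|_\infty\le K\},\qquad L=\sum_{v\in V}\|v\|_1,
$$

$$
\Lambda=1+2\Pi\Gamma(k+L),\qquad R=kmK\Lambda .
$$

The point of the next result is that one set of directions serves throughout both neighborhoods, so that the inequalities can later be averaged.

**Theorem 5** *Suppose that $z$ is finite everywhere. For any $y,y'\in\mathbb R^m$, there is a set $S\subseteq V$ such that*

*(i) $y'-y$ is within distance $R$ of $\operatorname{cone}(S)$, and*

*(ii) $z(d+v)-z(d)\le z(d')-z(d'-v)$ whenever $v\in S$, $\|d-y\|_1\le L$ and $\|d'-y'\|_1\le L$.*

**Proof.** Let $x$ and $x'$ be $\varepsilon$-optimal for $y$ and $y'$. Write $x'-x=\sum_i\lambda_ib_i$ as in Lemma 2(i), and let

$$
S=\{Ab_i\mid\lambda_i\ge\Lambda\}\setminus\{0\}.
$$

Then $S\subseteq V$. The terms of $y'-y=\sum_i\lambda_iAb_i$ with $\lambda_i<\Lambda$ have total norm at most $R$, which gives (i).

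Let $v=Ab_i\in S$ with $\lambda_i\ge\Lambda$, and let $d,d'$ be as in (ii). By Proposition 3, there are points $\tilde x$ and $\tilde x'$ that are $2\varepsilon$-optimal for $d$ and $d'$ and lie within $\Gamma(k+L)$ of $x$ and $x'$ in the maximum norm. Suppose that $p\in P$ and $pb_i>0$. Then $pb_i\ge1$, and $pb_j\ge0$ for all $j$. Consequently,

$$
p(\tilde x'-\tilde x-b_i)\ge(\lambda_i-1)\,pb_i-2\Pi\Gamma(k+L)\ge0 .
$$

Since $P=-P$, the vectors $b_i$ and $\tilde x'-\tilde x-b_i$ are compatible. By (3),

$$
z(d+v)+z(d'-v)\le\Phi(\tilde x+b_i)+\Phi(\tilde x'-b_i)\le z(d)+z(d')+4\varepsilon .
$$

As $V$ has finitely many subsets, we may let $\varepsilon\to0$ along a sequence on which $S$ does not change. □

## 5 Averaging the Value Function

We keep the notation of Section 4 and assume for now that $z$ is finite and continuous. Set

$$
K_1=\gamma(K),\quad K_2=\gamma(K_1),\quad K_3=\gamma(K_2),\quad \theta=\frac1{mK_1K_2},\quad \varrho=\frac{25R}{\theta^2}.
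$$

Our perturbation is

$$
\xi=\beta+\eta,\qquad \beta=\sum_{v\in V}U_v\,v,\tag{5}
$$

where each $U_v$ is uniform on $[-\frac12,\frac12]$, $\eta$ is uniform on the Euclidean ball of radius $\varrho$ about the origin, and all are independent. Let

$$
f(y)=\mathbb E\,z(y+\beta),\qquad F(y)=\mathbb E\,f(y+\eta)=\mathbb E\,z(y+\xi).
$$

The first average turns Theorem 5 into monotonicity of derivatives over long distances. The second makes this monotonicity hold over all distances. We write $\partial_a$ for the derivative along a vector $a$.

**Lemma 6** *The function $f$ is continuously differentiable. Let $b$ be a nonzero integer vector with $\|b\|_\infty\le K_2$, let $\hat b=b/\|b\|$, and let $a\preceq b$ with respect to $P_{K_1}$. If*

$$
\|y'-y-\mu\hat b\|+R<\theta\mu
$$

*for some $\mu>0$, then $\partial_af(y)\le\partial_af(y')$.*

**Proof.** For $v\in V$, let $\beta_v=\beta-U_vv$. Integrating first over $U_v$ gives

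$$
\partial_vf(y)=\mathbb E\,[\,z(y+\beta_v+v/2)-z(y+\beta_v-v/2)\,].\tag{6}
$$

This is continuous in $y$. Since $V$ contains the unit vectors, $f$ is continuously differentiable.

Let $S$ be given by Theorem 5 for $y$ and $y'$. For $v\in S$, apply part (ii) with $d=y+\beta_v-v/2$ and $d'=y'+\beta_v+v/2$, and take expectations. By (6), $\partial_vf(y)\le\partial_vf(y')$. By linearity, it now suffices to show that $a\in\operatorname{cone}(S)$.

By part (i), some $w\in\operatorname{cone}(S)$ satisfies $\|w-\mu\hat b\|<\theta\mu$. If $p\in P_{K_1}$ and $pa>0$, then $pb\ge1$, and so

$$
pw>\frac{\mu}{\sqrt m\,K_2}-\sqrt m\,K_1\theta\mu=0 .
$$

Thus $a\preceq w$, and Lemma 2(ii) completes the proof. □

**Proposition 7** *The function $F$ has height at most $K_3$.*

**Proof.** Let $\hat b$ be a unit vector. Let $W$ be the set of vectors of norm at most $\varrho$ orthogonal to $\hat b$, and let $\omega(w)=(\varrho^2-\|w\|^2)^{1/2}$. Slicing the ball into chords parallel to $\hat b$ shows that, for every $a$, the derivative $\partial_{\hat b}\partial_aF(y)$ equals

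$$
\int_W\Big[\partial_af\big(y+w+\omega(w)\hat b\big)-\partial_af\big(y+w-\omega(w)\hat b\big)\Big]\,dw\tag{7}
$$

divided by the volume of the ball. For $m=1$, the integral means evaluation at $w=0$. In particular, $F$ is twice continuously differentiable.

We claim that (7) is nonnegative when $a$ and $b$ are as in Lemma 6. For $m=1$, this is that lemma with $\mu=2\varrho$. For $m\ge2$, the chords near the rim of $W$ are too short, so we pair their endpoints differently.

Define $\kappa:W\to W$ to be the identity on $\|w\|<\varrho-R$. On the remaining shell, let $\kappa(w)$ be the positive multiple of $w$ with

$$
\|\kappa(w)\|^{m-1}+\|w\|^{m-1}=\varrho^{m-1}+(\varrho-R)^{m-1}.
$$

In polar coordinates one sees that $\kappa$ preserves Lebesgue measure on $W$. Moreover, $\|\kappa(w)-w\|\le R$. With $j=m-1$ and $\alpha=R/\varrho$, we have $j\alpha\le1$, and hence

$$
\tfrac12\big(1+(1-\alpha)^j\big)\le1-\tfrac14j\alpha\le(1-\tfrac14\alpha)^j .
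$$

It follows that one of $w$ and $\kappa(w)$ has norm at most $\varrho-R/4$. Therefore

$$
\mu:=\omega(w)+\omega(\kappa(w))\ge\tfrac12\sqrt{\varrho R}>2R/\theta .
$$

Replace $w$ by $\kappa(w)$ in the first term of (7), which leaves the integral unchanged. The two arguments of $\partial_af$ then differ by $\mu\hat b+\kappa(w)-w$, so the integrand is nonnegative by Lemma 6. This proves the claim.

Now let $u,v$ be compatible with respect to $P_{K_3}$. Apply Lemma 2(i) with $P_{K_1}$ to write $u+v=\sum_i\lambda_ib_i$ with $\|b_i\|_\infty\le K_2$. The $b_i$ form a chain, so the claim gives $\partial_{b_i}\partial_{b_j}F\ge0$ for all $i$ and $j$. By Lemma 2(ii), both $u$ and $v$ are nonnegative combinations of the $b_i$. Hence $\partial_u\partial_vF\ge0$ everywhere, and integrating along $u$ and $v$ gives (3). □

We can now show that one stage of the recursion preserves bounded height. No finiteness or continuity is assumed.

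**Theorem 8** *For every integer $H\ge1$, there is a symmetric random vector $\xi$ with $\|\xi\|\le(2H)^C$ that has the following property. Let $A,B\in\mathbb Z^{m\times n}$ have entries at most $\Delta$ in absolute value. Let $\Psi$ on $\mathbb R^n$ have height at most $\Delta$, let $Q$ on $\mathbb R^m$ have height at most $H$, and let*

$$
z(d)=\inf\{\Psi(x)+Q(Bx)\mid Ax=d,\ x\in\mathbb Z^r\times\mathbb R^{n-r}\}.
$$

*Then $d\mapsto\mathbb E\,z(d+\xi)$ has height at most $CH^{(m-1)^4}$.*

**Proof.** We may assume that $z$ is not identically $\infty$. By Proposition 1 and Corollary 4, $z$ is lower-semicontinuous. The finite Lipschitz functions

$$
z^N(d)=\inf_{y\in\mathbb R^m}\{z(d-y)+N\|y\|_1\},\qquad N=1,2,\dots,
$$

therefore increase to $z$. Each has the form (4) with $k=n+m$, constraint matrix $(A\ \ I)$ and objective $\Psi(x)+Q(Bx)+N\|y\|_1$. By Proposition 1, this objective is $P$-convex for

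$$
P=P_\Delta\cup\{(pB,0)\mid p\in P_H\}.
$$

To bound $\delta(P)$, consider a line defined by $k-1$ linearly independent members of $P$. At most $m$ of them have the form $(pB,0)$. If exactly $m$ do, they span the row space of $(B\ \ 0)$ and can be replaced by its rows, which lie in $P_\Delta$. So we may assume that at most $m-1$ of them lie outside $P_\Delta$. Cramer's rule then gives

$$
\delta(P)\le(k-1)!\,\Delta^{k-1}(mH)^{m-1}.
$$

We may thus take $\Gamma=k!\,\Delta^{k-1}(mH)^{m-1}$ and $\Pi=km\Delta H$. With these values, the vector $\xi$ in (5) depends only on $m,n,\Delta$ and $H$. We have $K\le CH^{m-1}$ and hence $K_3\le CH^{(m-1)^4}$. The numbers $L$ and $\varrho$ are bounded by polynomials in $H$, so $\|\xi\|\le L+\varrho\le(2H)^C$.

By Proposition 7, each function $\mathbb E\,z^N(\cdot+\xi)$ has height at most $K_3$. The result follows by monotone convergence and Proposition 1(ii). □

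Our first main result is obtained by iterating this step. We use the convention $0^0=1$.

**Theorem 9** *There are perturbations $\xi_1,\dots,\xi_T$, depending only on $m,n,\Delta$ and $T$, such that $Q_1,\dots,Q_T$ are convex and lower-semicontinuous in every model satisfying the assumptions of Section 2. They satisfy*

$$
\log_2\|\xi_t\|\le C\sum_{j=0}^{T-t}(m-1)^{4j}.\tag{8}
$$

**Proof.** Let $C_0$ be the constant of Theorem 8, rounded up to an integer. Set $H_{T+1}=1$ and $H_t=C_0H_{t+1}^{(m-1)^4}$, and let $\xi_t$ be the vector of Theorem 8 for $H=H_{t+1}$. Solving the recurrence for $\log_2H_t$ gives (8).

We show by backward induction that $Q_t$ has height at most $H_t$. This is clear for $Q_{T+1}=0$. Fix a realization of the data of stage $t$. Let $\Psi(x)=c_tx$ if $D_tx\le e_t$, and $\Psi(x)=\infty$ otherwise. By Proposition 1(iv), $\Psi$ has height at most $\Delta$. By Theorem 8, the average of $z_t(\cdot+\xi_t)$ over $\xi_t$ has height at most $H_t$. Translating by $h_t$ and averaging over the data preserves this bound, by Proposition 1(ii). Convexity follows from Proposition 1(i). □

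In the perturbed model, each $Q_t$ is therefore the supremum of its affine minorants. Linear cuts describe the cost-to-go exactly, even though integrality is enforced in every stage.

## 6 Size of the Perturbation

For a single linking constraint, the bound (8) does not depend on the horizon. For two or more it grows quickly. We now show that growth of this kind is unavoidable, even if the perturbations may be unbounded and are designed for one particular model.

**Theorem 10** *Let $m\ge2$ and $T\ge2$, and define $q$ by*

$$
\log_2q=\sum_{j=0}^{T-1}(m-1)^j .
$$

*There is a model with $n=2m-1$, $\Delta=2$ and only one integer variable in all, such that any integrable perturbations for which $Q_1$ is convex satisfy $\mathbb E\|\xi_1\|\ge q/(2\pi)$.*

**Proof.** Each stage has variables $x=(u_1,\dots,u_m,y_2,\dots,y_m)$ and linking constraints $u=d$. The vector $h_T$ is standard normal, and $h_t=0$ for $t<T$. In each stage $t\ge2$, an index $i$ is drawn independently and uniformly from $\{1,\dots,m-1\}$.

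Stage $T$ has cost $y_m$ and local constraints $y_m\ge\pm(u_i-2u_{i+1})$, so that $z_T(d)=|d_i-2d_{i+1}|$. The other stages have no costs and no local constraints, and

$$
B_tx=(u_i,y_2,\dots,y_{m-1},2u_{i+1})\quad(1<t<T),\qquad B_1x=(u_1,y_2,\dots,y_{m-1},2y_m).
$$

The only integer variable is $y_m$ in stage 1.

Call a function on $\mathbb R$ *regular* if it is Lipschitz, strictly convex and tends to $\infty$ in both directions. Averaging over an integrable random shift preserves regularity. Let $q_T=2$ and $q_t=2q_{t+1}^{m-1}$, so that $q_1=q$. We claim that for $t\ge2$,

$$
Q_t(s)=\sum_{j=1}^{m-1}\varphi_{t,j}(s_j-q_ts_{j+1})\tag{9}
$$

with regular functions $\varphi_{t,j}$. For $t=T$, this holds because averaging the absolute value over a normal shift gives a regular function.

Assume (9) for $t+1$, and put $w_j=s_j-q_{t+1}s_{j+1}$. As $s_2,\dots,s_{m-1}$ vary, $w$ ranges over all solutions of

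$$
\sum_jq_{t+1}^{\,j-1}w_j=s_1-q_{t+1}^{m-1}s_m .
$$

The minimum of $Q_{t+1}$ over these coordinates is thus $\psi_t(s_1-q_{t+1}^{m-1}s_m)$, where

$$
\psi_t(a)=\min\Big\{\sum_j\varphi_{t+1,j}(w_j)\ \Big|\ \sum_jq_{t+1}^{\,j-1}w_j=a\Big\}.
$$

The objective here is strictly convex and has compact level sets, so $\psi_t$ has both properties as well. Adjusting $w_1$ shows that $\psi_t$ is Lipschitz, so it is regular. For $t\ge2$ we obtain $z_t(d)=\psi_t(d_i-q_td_{i+1})$, and taking expectations gives (9).

For $t=1$, the same calculation gives

$$
z_1(d)=\min_{y\in\mathbb Z}\psi_1(d_1-qy),
$$

a continuous function of $d_1$ with period $q$. Choose $\alpha$ with $\psi_1(\alpha)=\psi_1(\alpha+q)$. By convexity, $z_1$ agrees with $\psi_1$ for $d_1\in[\alpha,\alpha+q]$. Writing $\psi(a)=\psi_1(\alpha+a)$, strict convexity gives

$$
\int_0^q\psi(a)\cos\frac{2\pi a}q\,da=\int_0^{q/4}\Big[\psi(a)+\psi(q-a)-\psi(\tfrac q2-a)-\psi(\tfrac q2+a)\Big]\cos\frac{2\pi a}q\,da>0 .
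$$

Hence the first Fourier coefficient of $z_1$ is nonzero.

The function $Q_1$ is also a periodic function of the first coordinate, so if it is convex, it is constant. The characteristic function of the first coordinate $\zeta$ of $\xi_1$ must then vanish at $2\pi/q$. It follows that

$$
1=\mathbb E\,[1-\cos(2\pi\zeta/q)]\le 2\pi\,\mathbb E|\zeta|/q .\qquad\square
$$

**Corollary 11** *Fix $m$, $n\ge2m-1$ and $\Delta\ge2$. Let $\varrho^*(T)$ be the infimum of the numbers $\varrho$ for which some perturbations with $\|\xi_t\|\le\varrho$ make $Q_1,\dots,Q_T$ convex in every model with $T$ stages. As $T\to\infty$,*

$$
\varrho^*(T)=\begin{cases}O(1)&\text{if }m=1,\\ 2^{\Theta(T)}&\text{if }m=2,\\ 2^{2^{\Theta(T)}}&\text{if }m\ge3.\end{cases}
$$

**Proof.** Combine Theorems 9 and 10, adding unused variables to the model of Theorem 10 if necessary. □

## 7 Approximating the Unperturbed Model

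We now set all $\xi_t=0$ and ask how close to convex the randomness of $h_t$ alone makes the cost-to-go. For $f:\mathbb R^m\to[0,\infty)$, define

$$
\nu(f)=\sup\Big\{f\Big(\sum_i\alpha_is_i\Big)-\sum_i\alpha_if(s_i)\Big\},
$$

where the supremum is over finite convex combinations. Equivalently, $\nu(f)$ is the largest gap between $f$ and its convex envelope, and thus the error of the best approximation of $f$ by valid linear cuts. An upper bound on $\nu$ is preserved by translations, expectations and pointwise limits. Also, $\nu(f)\le\nu(g)+b-a$ whenever $a\le f-g\le b$.

In this section, $\xi$ denotes the vector of Theorem 8 for $H=1$. It is used only in the proofs, and $\|\xi\|\le C$. The idea is to replace a smooth cost-to-go by a tangent plane, which keeps the height from growing.

**Lemma 12** *Let $Q:\mathbb R^m\to[0,\infty)$ be convex and satisfy*

$$
Q(s+w)+Q(s-w)-2Q(s)\le\lambda\|w\|^2\qquad\text{for all }s,w.\tag{10}
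$$

*Let $z$ be defined by (1) for fixed data, with $Q$ in place of $Q_{t+1}$, and suppose that $z$ is finite everywhere. Then $f=\mathbb E\,z(\cdot+\xi)$ is finite and $\nu(f)\le C\lambda$.*

**Proof.** We omit the stage index. Add $\varepsilon\|x\|_1$ to the objective, where $\varepsilon>0$, and denote the resulting functions by $z^\varepsilon$ and $f^\varepsilon$. Fix $d$. The continuous relaxation for $d$ now has a minimizer $\bar x$. Let $\ell$ be an affine function supporting $Q$ at $B\bar x$. By (10),

$$
\ell(s)\le Q(s)\le\ell(s)+\lambda\|s-B\bar x\|^2 .\tag{11}
$$

Let $\Phi(x)=cx+\varepsilon\|x\|_1+\ell(Bx)$ if $Dx\le e$, and $\Phi(x)=\infty$ otherwise. Since $\Phi$ is convex and the error in (11) is of second order, $\bar x$ also minimizes $\Phi$ on $\{x\in\mathbb R^n\mid Ax=d\}$. By linear programming duality, there is a vector $p\in\mathbb R^m$ with

$$
\Psi(x):=\Phi(x)-p(Ax-d)\ge\Phi(\bar x)\ge0\qquad\text{for all }x\in\mathbb R^n .
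$$

By Proposition 1(iv), $\Psi$ has height at most $\Delta$. Let $z_\ell$ be the mixed-integer value function of $\Phi$. It differs from that of $\Psi$ by an affine function, so $f_\ell=\mathbb E\,z_\ell(\cdot+\xi)$ is convex by Theorem 8. By (11), $f_\ell\le f^\varepsilon$ everywhere.

Let $d'-d$ lie in the support of $\xi$. Applying Proposition 3 to $\Psi$ and $\bar x$ gives feasible solutions $x'$ for $d'$ with $\|x'-\bar x\|\le C$ and with $\Phi(x')$ arbitrarily close to $z_\ell(d')$. Thus $z^\varepsilon$ is bounded on the set of such $d'$, and (11) gives $z^\varepsilon(d')\le z_\ell(d')+C\lambda$. Hence $f^\varepsilon(d)$ is finite and at most $f_\ell(d)+C\lambda$.

For every $d$, we have found a convex minorant of $f^\varepsilon$ that is within $C\lambda$ of it at $d$. Therefore $\nu(f^\varepsilon)\le C\lambda$. As $\varepsilon\to0$, the functions $z^\varepsilon$ decrease to $z$, and $f^\varepsilon\to f$ by dominated convergence. □

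This leads to our second main result.

**Theorem 13** *Consider a model without perturbations in which every $Q_t$ is finite and every realization of every $z_t$ is Lipschitz with constant $M$. Suppose that $h_t$ is independent of the other data of stage $t$ and has a density $\rho_t$ with*

$$
\int|\rho_t(y+w)-\rho_t(y)|\,dy\le\tau_t\|w\|\qquad\text{for all }w\in\mathbb R^m .
$$

*Then, with $C$ depending only on $m$, $n$ and $\Delta$,*

$$
\nu(Q_t)\le CM(\tau_t+\dots+\tau_T).
$$

**Proof.** Let $\bar z$ be the average of $z_t$ over the data other than $h_t$. This function is Lipschitz with constant $M$, and

$$
Q_t(s+w)+Q_t(s-w)-2Q_t(s)=\int[\bar z(y+w)-\bar z(y)]\,[\rho_t(y-s)-\rho_t(y-s+w)]\,dy .
$$

Consequently,

$$
|Q_t(s+w)+Q_t(s-w)-2Q_t(s)|\le M\tau_t\|w\|^2 .\tag{12}
$$

This also holds for $t=T+1$ with $\tau_{T+1}=0$.

Let $Q$ be the convex envelope of $Q_{t+1}$. For any convex combination $s=\sum_i\alpha_is_i$, inequality (12) gives

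$$
Q(s+w)+Q(s-w)\le2\sum_i\alpha_iQ_{t+1}(s_i)+M\tau_{t+1}\|w\|^2 .
$$

Taking the infimum shows that $Q$ satisfies (10) with $\lambda=M\tau_{t+1}$.

Let $z$ be the value function of stage $t$ with $Q$ in place of $Q_{t+1}$. Then $0\le z_t-z\le\nu(Q_{t+1})$. Applying Lemma 12 to $z$ and then averaging over the data, we obtain

$$
\nu\big(\mathbb E\,Q_t(\cdot+\xi)\big)\le\nu(Q_{t+1})+CM\tau_{t+1}.
$$

Since $\xi$ is symmetric, (12) also gives $|\mathbb E\,Q_t(s+\xi)-Q_t(s)|\le\frac12M\tau_t\,\mathbb E\|\xi\|^2$. Hence

$$
\nu(Q_t)\le\nu(Q_{t+1})+CM(\tau_t+\tau_{t+1}),
$$

and the result follows by summation. □

When expected costs are finite, the Lipschitz hypothesis holds with $M$ independent of $T$ if each linking constraint has continuous slack variables of both signs, with uniformly bounded costs, that appear nowhere else. If $h_t$ is normal with covariance $\sigma^2I$, we may take $\tau_t=1/\sigma$, and the bound becomes $CMT/\sigma$. The next example shows that the exponent of $\sigma$ cannot be improved in any bound that is polynomial in $T$.

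**Example 3** Take the model of Theorem 10 with $m=2$, for which $q_2=2^{T-1}$. Divide the cost of the last stage by $q_2$, and let every $h_t$ be centered normal with covariance $\sigma^2I$, where $\sigma\ge1$. Then Theorem 13 applies with $M=2$. Summing the normal terms gives

$$
Q_2(s)=\varphi(s_1/q_2-s_2),\qquad\varphi(a)=\mathbb E|a+G|,
$$

where $G$ is centered normal with standard deviation between $\sigma$ and $2\sigma$. Thus

$$
z_1(d)=\varphi\big(\operatorname{dist}(d_1/q_2,\,2\mathbb Z)\big).
$$

Since $\varphi''$ is twice the density of $G$, it lies between $0.24/\sigma$ and $1/\sigma$ on $[-1,1]$. The periodic function $z_1$ therefore has oscillation at least $0.12/\sigma$ and Lipschitz constant at most $1/(\sigma q_2)$. Averaging over $h_1$ changes it by at most $1/q_2$.

The convex envelope of the periodic function $Q_1$ is constant, so $\nu(Q_1)$ equals its oscillation. Hence $\nu(Q_1)\ge1/(10\sigma)$ as soon as $2^{T-1}\ge100\sigma$, which requires only logarithmically many stages. □

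## 8 Conclusion

We have shown that, for bounded integer matrices, nonnegative stage costs and independent stages, a bounded amount of averaging removes the nonconvexity caused by integer variables from every stage of a stochastic program. The case of a single linking constraint is special: it is the only one in which the required amount does not grow with the horizon in the worst case. Under the hypotheses of Theorem 13, approximate convexity avoids this rapid growth in every dimension.

The results are structural, and we have not tried to make the constants small. It remains open where between $m-1$ and $(m-1)^4$ the true growth rate in (8) lies when $m\ge3$, and whether the linear dependence on $T$ in Theorem 13 is necessary.
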